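# Consensus and distributed optimization with nonconvex velocity constraints: which constraint operators are safe on switching graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which velocity constraint operators can be used by damped double-integrator agents with constant gains and relative-position coupling. An operator may be set-valued and its range may be nonconvex. It must have a closed graph and a bounded range, leave small commands unchanged, and lengthen no command. We prove that some gains give consensus on all uniformly jointly strongly connected networks, with a linear excursion bound independent of the network, if and only if the operators preserve a positively spanning family of half-spaces and one lexicographic order, both with bounded amplification. For such operators, a gradient algorithm with nonuniform stepsizes and a slowly growing cutoff minimizes a sum of differentiable coercive convex functions when the graphs are also balanced. If arbitrary compact convex position constraints with a common point are enforced by projection, exactly the direction-preserving operators work. Failure can be drastic. If planar agents saturate componentwise in two frames whose angle is not a multiple of $45^\circ$, then, for all gains, some team is driven to infinity by complete undirected graphs with time-varying weights.

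## I. Introduction

In distributed optimization, a team of agents must agree on a minimizer of the sum of their private objective functions, usually under constraints. Article [1] treated convex position constraints by local projections. When the decision variables are positions of vehicles, the velocities are constrained too, and their admissible sets need not be convex. Article [2] handled this for consensus with an operator that shortens an inadmissible command without turning it. Lin, Ren, Yang and Gui [3] used that operator for distributed optimization of double integrators, with nonuniform stepsizes and position constraints, on jointly strongly connected balanced graphs.

Many actuators do turn the command. Componentwise saturation does so, as does the choice of the nearest admissible velocity. Such constraints are known to be harmless in particular settings, including fixed undirected graphs [4], suitably modified gradient laws [5], and asymmetric saturation levels on switching graphs [6]. The general theory of nonlinear consensus assumes that each agent moves into the convex hull of itself and its neighbors [7], [8], into a more general set [9], or into a box aligned with a common compass [10]. These conditions on the dynamics are sufficient, and the necessity statements that accompany them concern the graphs. They leave open whether the operator of [2], [3] is a convenience of the analysis or a requirement of the problem.

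In this paper, we answer that question for the constant-gain form of the controller in [3].

- First, we give a necessary and sufficient condition on the operators for consensus, with a network-independent linear excursion bound, on all uniformly jointly strongly connected digraphs (Theorem 1). The condition involves no network. When it holds, the optimization problem is solvable on balanced graphs for differentiable coercive convex objectives (Theorem 2).
- Second, for Lipschitz retractions onto star-shaped sets, we show that undirected graphs do not restore the excursion bound. If the normals of the preserved half-spaces lie in an open half-space, some team can be driven to infinity (Theorem 3). This happens although the system is the usual linear consensus system near agreement.
- Third, when arbitrary compact convex position constraints with a common point are enforced by projection, we show that direction preservation is necessary and sufficient (Theorem 4).

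The change of variables in the sufficiency proofs and the stepsize rule come from [2], [3]. Classifying a growth process by the half-spaces it cannot leave is an idea from bootstrap percolation [11], as is the term "stable direction". The main new steps are the order condition, the converse constructions, and the use of saturation to imitate one-way links on undirected graphs.

## II. Preliminaries

A weighted digraph on $\{1,\dots,n\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $j$ is a neighbor of $i$ if $a_{ij}>0$, and $d_i=\sum_ja_{ij}$ is the degree of $i$. The graph is balanced if $d_i=\sum_ja_{ji}$ for all $i$, and undirected if $a_{ij}=a_{ji}$.

We write $\mathbb B(s,R)$ for a closed Euclidean ball and $P_K$ for the projection onto a closed convex set $K$. The polar of a cone $\Lambda\subseteq\mathbb R^m$ is
$$\Lambda^\circ=\{w:\ell\cdot w\le0\text{ for all }\ell\in\Lambda\}.$$
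The cone *positively spans* if $\Lambda^\circ=\{0\}$. In that case a finite subset of it already generates $\mathbb R^m$ by nonnegative combinations.

**Lemma 1** [12, Theorem 18.8]. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique.

A basis $\ell_1,\dots,\ell_m$ defines a *lexicographic order*: $x\prec x'$ if the first nonzero number among $\ell_1\cdot(x'-x),\dots,\ell_m\cdot(x'-x)$ is positive.

**Lemma 2.**

1. In a lexicographic order, every nonempty compact set has a largest element. A convex combination, with positive coefficients, of points $\preceq s$ is $\preceq s$, and equals $s$ only if all the points do.
2. Suppose a collection of pairs of vectors contains, for every lexicographic order, a pair whose two members are $\succeq0$. Then so does a finite subcollection.

**Proof:** For part 1, consider the coordinates one after another.

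For part 2, the sets $\{x\succeq0\}$ are exactly the convex cones $P$ with $P\cup(-P)=\mathbb R^m$ and $P\cap(-P)=\{0\}$. Indeed, such a cone lies in a closed half-space, hence contains the open half-space, and one continues inside the boundary hyperplane. These cones form a closed subset of the compact space $\{0,1\}^{\mathbb R^m}$. Containing two given vectors is an open condition there, so a finite subcover exists. ∎

## III. Model

Take the sampling period as the unit of time. Agent $i$ has position $r_i\in\mathbb R^m$ and velocity $v_i\in\mathbb R^m$, and obeys
$$r_i(k+1)=r_i(k)+v_i(k),\qquad v_i(k+1)\in F_i(q_i(k)).\tag{1}$$
Here $q_i$ is the commanded velocity. The constraint operator $F_i$, also called the *type* of the agent, belongs to a finite family $\mathcal F$. We often omit $k$ and mark values at time $k+1$ by a superscript $+$. The following assumption is in force throughout.

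**Assumption 1.** There are $\rho,\bar\rho>0$ such that each $F\in\mathcal F$ has a closed graph and nonempty values in a compact set $V_F\subseteq\mathbb B(0,\bar\rho)$. Moreover, $F(x)=\{x\}$ for $\|x\|<\rho$, and $\|u\|\le\|x\|$ for all $u\in F(x)$.

Assumption 1 covers componentwise saturation. It also covers the nearest-point map of any compact set, convex or not, that is star-shaped about the origin and has the origin in its interior. A discontinuous rule is represented by the closure of its graph. Initial velocities satisfy $v_i(0)\in V_{F_i}$, and convergence statements refer to all solutions of (1).

Let $\Gamma=\{(x,u):u\in F(x)\text{ for some }F\in\mathcal F\}$. We call $\mathcal F$ *radial* if every $(x,u)\in\Gamma$ has $u=\sigma x$ for some $\sigma\in(0,1]$. The operators $\mathrm S_{V_i}$ of [2], [3] give radial families.

## IV. Problem Formulation and Algorithm

The team must solve
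$$\text{minimize }f(s)=\sum_{i=1}^nf_i(s)\quad\text{over }s\in\mathbb R^m,\tag{2}$$
where only agent $i$ knows $f_i$.

**Assumption 2.** Each $f_i$ is convex, differentiable and coercive.

For a convex function, coercivity is equivalent to having a nonempty bounded set of minimizers, which is the assumption in [3]. The optimal set $X$ of (2) is therefore nonempty, compact and convex.

Fix a damping gain $p\in(0,1]$ and put $\beta=1-p$. The algorithm is
$$q_i=\beta v_i+p(\pi_i-\theta_i),\qquad \pi_i=\sum_ja_{ij}(k)(r_j-r_i),\tag{3}$$
$$y_i^+=y_i+\arctan e^{\|r_i\|},\qquad
\theta_i=\begin{cases}\nabla f_i(r_i)/\sqrt{y_i},&\|\nabla f_i(r_i)\|^2\le\sqrt{y_i}\text{ and }\|r_i\|\le\chi(y_i),\\0,&\text{otherwise},\end{cases}\tag{4}$$
with arbitrary $y_i(0)\ge1$. This is the first algorithm of [3] with rescaled weights and three changes: the gain is a common constant, the gradient is taken at $r_i$, and a cutoff radius $\chi$ replaces the second switching test. For any objectives,
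$$\|\theta_i(k)\|\le y_i(k)^{-1/4},\qquad\text{and}\qquad k/2\le y_i(k)\le2k\ \text{ for large }k.\tag{5}$$
We call (1), (3) *unforced* when $\theta\equiv0$. Fix also a degree bound $d>0$.

**Assumption 3.** All degrees are at most $d$. There are $\mu>0$ and $\eta\ge1$ such that all nonzero weights are at least $\mu$ and the union of any $\eta$ consecutive graphs is strongly connected.

**Definition 1.** The family $\mathcal F$ is *safe* for the gains $(p,d)$ if there is a constant $c$ such that the unforced system has the following properties for every $n$, every assignment of types, and every graph sequence satisfying Assumption 3.

- (S1) Solutions starting at rest satisfy $\max_i\|r_i(k)\|\le c\max_i\|r_i(0)\|$ for all $k$.
- (S2) All solutions reach consensus, meaning that $r_i-r_j\to0$ and $v_i\to0$.

The unforced system is translation invariant, so (S1) bounds the excursions by a fixed multiple of the initial diameter.

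## V. Stability Analysis

For $C\ge1$, let
$$\Lambda_C=\{\ell\in\mathbb R^m:\ \ell\cdot u\le C\max(0,\ell\cdot x)\text{ for all }(x,u)\in\Gamma\}.$$
The elements of $\Lambda=\bigcup_C\Lambda_C$ are the *stable directions*. Consider two conditions, both of which persist when $C$ increases.

- **(C1)** $\Lambda_C$ positively spans.
- **(C2)** In some lexicographic order, every $(x,u)\in\Gamma$ satisfies $u\prec0$ if $x\prec0$, and $u\preceq Cx$ if $x\succ0$.

Lemmas 3–5 show that (C1) gives boundedness and that (C2) then gives consensus, robustly. Lemma 6 provides two elementary motions, from which Lemmas 7 and 8 build a counterexample whenever either condition fails. Theorem 1 collects these facts, and Theorem 2 treats problem (2).

**Assumption 4.** Conditions (C1) and (C2) hold with a constant $C$ such that
$$C\beta<1,\qquad 4Cpd<(1-C\beta)^2.\tag{6}$$

For any $C$, (6) holds when $p$ is close to $1$ and $d$ is small. For $C=1$ it reads $d<p/4$, which is the gain condition of [3] in the present scaling.

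Set $\kappa=2/(1-C\beta)$, $z_i=r_i+\kappa v_i$ and $\hat z_i=r_i^++\kappa C(\beta v_i+p\pi_i)$. Then
$$\begin{aligned}r_i^+&=(1-\kappa^{-1})r_i+\kappa^{-1}z_i,\\
\hat z_i&=(\kappa^{-1}-\kappa Cpd_i)\,r_i+(1-\kappa^{-1})z_i+\kappa Cp\sum_ja_{ij}r_j.\end{aligned}\tag{7}$$
By (6), both are convex combinations with positive coefficients on $r_i$ and $z_i$. Let $\Delta(k)$ be the diameter of the set of all points $r_i(k),z_i(k)$. Consensus means $\Delta\to0$.

**Lemma 3.** Under (C1) and (6), there is a constant $c$ such that, for all graphs of degree at most $d$ and all $k\ge k_0$, the quantity $M=\max_i\max(\|r_i\|,\|z_i\|)$ satisfies
$$M(k)\le c\Big(M(k_0)+\sum_{l=k_0}^{k-1}\max_i\|\theta_i(l)\|\Big).$$
The same inequality holds with $\Delta$ in place of $M$.

**Proof:** For a unit vector $\ell\in\Lambda_C$, put $h_\ell=\max_i\max(\ell\cdot r_i,\ell\cdot z_i)$. By (7), $\ell\cdot r_i^+\le h_\ell$ and $\ell\cdot\hat z_i\le h_\ell$. Hence
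$$\ell\cdot z_i^+\le\ell\cdot r_i^++\kappa C\max(0,\ell\cdot q_i)\le h_\ell+\kappa Cp\|\theta_i\|.\tag{8}$$
By (C1) and compactness of the sphere, there is $c_0$ such that $\|s\|\le c_0\max_\ell\ell\cdot s$ for all $s$, where $\ell$ ranges over the unit vectors of $\Lambda_C$. This proves the first inequality. For the second, move the origin to $r_1(k_0)$ and double $c$. ∎

**Lemma 4.** Under Assumptions 3 and 4, every unforced solution reaches consensus.

**Proof:** The solution is bounded by Lemma 3. Let $\Omega$ be the set of two-sided sequences of states and weights that are pointwise limits of its shifts by times tending to infinity. This set is nonempty, compact and shift invariant. The operators have closed graphs and the weights lie in $\{0\}\cup[\mu,d]$, so every element of $\Omega$ is an unforced solution satisfying Assumption 3.

The points $r_i(k),z_i(k)$ occurring in $\Omega$ form a compact set. Let $s^*$ be its largest element in the order of (C2), and take an element of $\Omega$ in which $s^*$ occurs. Lemma 2 and (7) give two implications.

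- If $r_i^+=s^*$, then $r_i=z_i=s^*$.
- If $z_i^+=s^*$, then $r_i=z_i=s^*$ and $r_j=s^*$ for every neighbor $j$. Indeed, $q_i\prec0$ would give $z_i^+\prec r_i^+\preceq s^*$. Thus $q_i\succeq0$, and $s^*=z_i^+\preceq\hat z_i\preceq s^*$.

Let $S$ be the nonempty set of agents for which $r_i$ or $z_i$ equals $s^*$ at some time. At all sufficiently negative times, the agents of $S$ have $r_i=z_i=s^*$ and have no neighbor outside $S$. By Assumption 3, $S$ contains every agent. So the original solution has $\liminf\Delta=0$, and Lemma 3 gives $\Delta\to0$. ∎

Unlike the argument in [3], Lemma 4 does not represent the closed loop by stochastic matrices. The agents may leave their convex hull.

**Lemma 5.** Let Assumptions 3 and 4 hold, and let $N$ be an integer with $n,\eta,1/\mu\le N$.

1. For each $\delta>0$ there is an integer $\tau=\tau(N,\delta)$ such that, if $\Delta(k_0)\le N$ and $\|\theta_i\|\le\tau^{-2}$ on $[k_0,k_0+\tau)$, then $\Delta(k)\le\delta$ for some $k\in(k_0,k_0+\tau]$.
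2. There is $\epsilon_N>0$ such that, if $\Delta(k_0)\le N$, $\|\theta_i(k)\|\le\epsilon_N$ for $k\ge k_0$, and $\theta\to0$, then $\Delta\to0$.
3. A bounded unforced solution on $(-\infty,k_1]$ has $\Delta\equiv0$.

**Proof:** If part 1 fails, take a counterexample for each $\tau$, with $k_0=0$ and $r_1(0)=0$. By Lemma 3, a subsequence with fixed $n$ and fixed types converges pointwise. The limit is an unforced solution satisfying Assumption 3, with $\Delta(k)\ge\delta$ for all $k\ge1$. This contradicts Lemma 4.

For part 2, take $\epsilon_N=\tau(N,1)^{-2}$. Then $\Delta\le1$ infinitely often. Given $\delta\le1$, part 1 eventually applies repeatedly, so $\Delta$ returns to $[0,\delta]$ at bounded intervals. Lemma 3 and $\theta\to0$ give $\limsup\Delta\le c\delta$.

For part 3, enlarge $N$ so that it bounds $\Delta$. Apply part 1 at time $k-\tau$ and then Lemma 3. This gives $\Delta(k)\le c\delta$ for every $\delta>0$. ∎

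In Lemmas 6–8, the gains are arbitrary, $\theta\equiv0$, and $C=\max(1,1/(pd))$. One agent moves at a time, while the others rest and have no neighbors. Let $Z$ be the convex hull of the resting agents. For any $b\in Z$ and $\lambda\in[0,d]$, the weights can be chosen so that the moving agent receives $\pi=\lambda(b-r)$. We call this *aiming at $b$ with weight $\lambda$*.

**Lemma 6.**

1. If the agent rests at $a$ and $a,b\in Z$, it can be brought to rest at any point of $[a,b)$ in finitely many steps.
2. Let the agent have type $F$ and let $u\in F(x)$. If it rests at $s-u$, and the points $s-(u-Cx)$ and $s-(1+C)u$ lie in $Z$, it can be brought to rest at $s$ in two steps.

**Proof:** For part 1, write positions as $a+t(b-a)$, with target $t^*\in(0,1)$. Fix $j\ge1$ with $\beta^{j+1}\le pd$. Starting from rest at $t\le t^*$, aim at $b$ with weight $\nu/(p(1-t))$. For small $\nu>0$ this is admissible and produces the velocity $\nu(b-a)$.

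After $j$ steps without neighbors, the agent has parameter $t'\ge\nu$ and velocity $\beta^j\nu(b-a)$. Aim at $a$ with weight $\beta^{j+1}\nu/(pt')\le d$. Then $q=0$, and the agent stops after a total advance of $\nu(1+\dots+\beta^j)$. Choose $\nu$ so that $t^*$ is an integer multiple of this advance, and repeat.

For part 2, aim at $s-u+Cx$ with weight $1/(pC)$. Then $q=x$, so the velocity can become $u$, and the position is unchanged. Next aim at $s-(1+C)u$ with weight $\beta/(pC)$. Then $q=0$, and the agent arrives at $s$ at rest. ∎

**Lemma 7.** If (C1) fails for this $C$, then (S1) fails.

**Proof:** Take a unit vector $w\in\Lambda_C^\circ$ and any $t>1$. A unit vector $\ell$ with $\ell\cdot w\ge1/(2t)$ is not in $\Lambda_C$. Hence some $(x,u)\in\Gamma$ has $\ell\cdot u>0$ and $\ell\cdot(u-Cx)>0$. By compactness, there are $\delta,G>0$ such that, for every such $\ell$, the pair can be chosen with
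$$\ell\cdot g\ge2\delta,\quad\|g\|\le G\qquad\text{for }g\in\{u,\ (1+C)u,\ u-Cx\}.\tag{9}$$

Fix $R>(\delta+G)^2/\delta$. Let agents of all types start at rest at the vertices of $[-R,R]^m$. Let $\mathcal A$ be the set of points at which some finite team of this kind can bring an agent to rest, and let $K$ be the closed convex hull of $\mathcal A$.

Disjoint teams can occupy any finite subset of $\mathcal A$ simultaneously. By Lemma 6(1), a further agent of any type can then be placed at any point of $\operatorname{int}K$. By Lemma 6(2), $s\in\mathcal A$ whenever the three points $s-g$ associated with a pair in (9) lie in $\operatorname{int}K$.

Put $Q(\tau)=\operatorname{conv}\big(\mathbb B(0,R)\cup\mathbb B(\tau w,R/2)\big)$, so that $Q(0)\subseteq K$. We claim that $Q(\tau)\subseteq K$ implies $Q(\tau+\delta)\subseteq K$ for $0\le\tau\le tR-\delta$.

Take $s\in\mathbb B((\tau+\delta)w,R/2)\setminus Q(\tau)$. Write $s=s_0+\varepsilon\ell$, where $s_0=P_{Q(\tau)}(s)$, $\|\ell\|=1$ and $0<\varepsilon\le\delta$. Since $\ell\cdot s>R$, we have $\ell\cdot w\ge1/(2t)$. The set $Q(\tau)$ is a union of balls of radius at least $R/2$, so it contains $\mathbb B(o,R/2)$ with $o=s_0-R\ell/2$. For each $g$ in (9),
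$$\|s-g-o\|^2\le R^2/4-R\delta+(\delta+G)^2<R^2/4.$$
Thus $s\in\mathcal A$, which proves the claim.

Iterating the claim shows that some agent reaches norm at least $(t-1)R$, while all initial norms equal $R\sqrt m$. The finite graph sequence can be continued so as to satisfy Assumption 3. Since $t$ is arbitrary, (S1) fails. ∎

**Lemma 8.** If (C2) fails for this $C$, then some network satisfying Assumption 3 has a periodic solution that does not reach consensus.

**Proof:** For every lexicographic order there is $(x,u)\in\Gamma$ with $x\ne0$, $u\succeq0$ and $u-Cx\succeq0$. By Lemma 2, finitely many pairs suffice. Let $\mathcal G$ be the set of nonzero vectors $u$ and $u-Cx$ arising from them. It is nonempty. Form the polytope
$$Z=\sum_{g\in\mathcal G}[-Cg,Cg].$$
Each vertex has the form $s=C\sum_g\operatorname{sign}(\ell\cdot g)\,g$, where $\ell\cdot g\ne0$ for all $g\in\mathcal G$. Choose an order whose first basis vector is $\ell$, and take the corresponding pair $(x,u)$. Each of $u$ and $u-Cx$ is either zero or appears in $s$ with a plus sign. Therefore $s-(1+C)u$ and $s-(u-Cx)$ belong to $Z$.

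At each vertex place two agents whose type realizes the pair chosen there. While one moves, its twin keeps the vertex occupied. By Lemma 6, each agent can go from $s$ to $s-u$ and then return to rest at $s$. On this tour it aims with positive weight at a point other than $s$: at $s-(1+C)u$ if $u\ne0$, and at $s+Cx$ if $u=0$. So it has a neighbor located at a different vertex.

Let the agents make their tours in turn, periodically. The union of the graphs has a strongly connected component with no neighbor outside it. The agents of this component form an autonomous network satisfying Assumption 3. Their motion is periodic, and they start from at least two different vertices. ∎

**Theorem 1.** Under Assumption 1, the family $\mathcal F$ is safe for some gains if and only if (C1) and (C2) hold for some $C\ge1$. In that case it is safe for all gains satisfying (6).

**Proof:** Under (C1), (C2) and (6), Lemma 3 gives (S1) and Lemma 4 gives (S2). Conversely, if $\mathcal F$ is safe for $(p,d)$, Lemmas 7 and 8 give both conditions with $C=\max(1,1/(pd))$. ∎

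**Assumption 5.** Every graph is balanced.

As in [3], Assumption 5 gives the local objectives equal weight.

**Theorem 2.** Under Assumptions 1 and 4, there is a nondecreasing function $\chi$ tending to infinity, depending only on $\mathcal F$, $p$ and $d$, with the following property. Under Assumptions 2, 3 and 5, every solution of (1), (3), (4) reaches consensus and satisfies $\operatorname{dist}(r_i(k),X)\to0$.

**Proof:** We may take the numbers $\epsilon_N$ of Lemma 5 to decrease to zero. Let $N(y)$ be the largest $N$ with $\epsilon_N\ge(y/4)^{-1/4}$, or $1$ if there is none. Set $\chi(y)=\sqrt{N(y)}$.

If $\theta_i\ne0$, then $\|z_i^+\|\le\chi(y_i)+(1+\kappa)\bar\rho$. If $\theta_i=0$, then $\ell\cdot z_i^+\le h_\ell$ by (8). Together with (5), this gives $\Delta(k)=O(\chi(2k))$. For large $k$, therefore, $N(2k)$ bounds $n,\eta,1/\mu$ and $\Delta(k)$. All subsequent inputs are at most $(k/2)^{-1/4}\le\epsilon_{N(2k)}$ in norm. Lemma 5 yields $\Delta\to0$.

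Now $q_i\to0$, so eventually $v_i^+=q_i$. By balance, $\bar\xi=\frac1n\sum_i(r_i+v_i/p)$ then satisfies
$$\bar\xi^+=\bar\xi-\frac1n\sum_i\theta_i,\qquad r_i-\bar\xi\to0.\tag{10}$$

By coercivity, there is $R_1$ such that $f_i(r)\ge f_i(s)$ whenever $\|r\|\ge R_1$ and $\|s\|\le2$. Convexity gives $\nabla f_i(r)\cdot r\ge2\|\nabla f_i(r)\|$ for such $r$. At late times with $\|\bar\xi\|\ge R_1+1$, we thus have $\theta_i\cdot\bar\xi\ge\|\theta_i\|$. Since $\|\theta_i\|\le1$, (10) then gives $\|\bar\xi^+\|\le\|\bar\xi\|$. Hence the solution is bounded, and both tests in (4) eventually hold.

The ratio of the increments of $y_i$ and $y_1$ tends to $1$, so $y_i/y_1\to1$. With $\alpha=y_1^{-1/2}$, this gives $\theta_i=\alpha(\nabla f_i(r_1)+o(1))$. Let $E=\operatorname{dist}(\bar\xi,X)^2$ and let $f^*$ be the optimal value. Expanding (10) and using convexity, we obtain
$$E^+\le E-c_1\alpha\,\big(f(r_1)-f^*-o(1)\big)\tag{11}$$
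with $c_1=2/n$.

Fix $\varepsilon>0$. At late times with $E\ge\varepsilon$, the bracket in (11) exceeds a positive constant. Since $\sum\alpha=\infty$, we have $E<\varepsilon$ infinitely often. The upward increments of $E$ tend to zero, so $\limsup E\le\varepsilon$. ∎

## VI. Extension to the Case with Undirected Graphs

The counterexamples above use one-way links. On undirected graphs the agents that pull are themselves pulled, which might be expected to prevent growth. We show that saturation removes this protection. The gains $(p,d)$ are arbitrary in this section.

**Assumption 6.** Each $F\in\mathcal F$ is single-valued and Lipschitz. It is the identity on $V_F$, which is star-shaped about the origin.

Under Assumption 6, $\ell\in\Lambda$ if and only if every $F$ maps the half-space $\{\ell\cdot x\le0\}$ into itself. The bound defining $\Lambda_C$ follows by comparing $x$ with its projection onto this half-space.

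For states $\zeta,\zeta'$ of the team, write $\zeta\leadsto\zeta'$ if finite sequences of undirected graphs of degree at most $d$ bring the unforced system from $\zeta$ arbitrarily close to $\zeta'$. By continuity, this relation is transitive.

On empty graphs $v_i^+=\beta v_i$, so agent $i$ tends to rest at $\xi_i=r_i+v_i/p$. Consequently, one graph applied at rest and followed by empty graphs displaces agent $i$, in the limit, by
$$\Phi_i(\pi_i)=F_i(p\pi_i)/p.$$
The map $\Phi_i$ is bounded, Lipschitz, and the identity near zero. By repeating such pulses with small equal weights, any group of agents can be brought to its mean position in the sense of $\leadsto$.

A *cluster* consists of $N$ agents of one type resting at one point. Take clusters at $a$ and $b$, and let $\Phi$ belong to the type of the first. Join one agent of the first cluster to every agent of the second with weight $\lambda/N$, where $\lambda\le d$. Apply one pulse and then average the first cluster. If $\lambda\|b-a\|<N\rho$, this gives
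$$(a,b)\leadsto\Big(a+\frac1N\Phi(\lambda(b-a)),\ \ b+\frac\lambda N(a-b)\Big).\tag{12}$$
When the clusters are far apart, the first displacement is negligible compared with the second.

A *pull* and a *kick* of an ordered pair of points $(A,B)$ are, respectively, the flows over any finite time of
$$\dot A=0,\ \ \dot B=A-B\qquad\text{and}\qquad\dot A=\Phi(\gamma(B-A)),\ \ \dot B=\gamma(A-B).$$
Here $\gamma>0$ is arbitrary and $\Phi$ belongs to the type of $A$. A *maneuver* of finitely many typed points is a finite composition of pulls and kicks. It is a continuous map of configurations.

**Lemma 9.** Let $\Psi$ be a maneuver, $\mathcal C$ a compact set of configurations, and $\delta>0$. For all large integers $R$, with $N=R^2$, and for every $Y\in\mathcal C$, the cluster configurations satisfy $RY\leadsto RY'$ for some $Y'$ with $\|Y'-\Psi(Y)\|<\delta$.

**Proof:** Put $a=RA$ and $b=RB$ in (12). With $\lambda=\gamma/R$, we obtain the Euler scheme for a kick, with step $1/(RN)$.

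With $\lambda=d$, the update of $B$ is the Euler scheme for a pull, with step $d/N$. During $\lfloor tN/d\rfloor$ such steps, $A$ moves by $O(1/R)$.

Both schemes converge to their flows uniformly on compact sets, and so do their compositions. Throughout, $\|b-a\|=O(R)$, so the condition for (12) holds when $R$ is large. ∎

**Lemma 10.** Let $s_0,\dots,s_m$ be affinely independent, and let finitely many targets in $\bigcup_a(s_a+\Lambda^\circ)$ and a tolerance be given. If sufficiently many points of each type start at each $s_a$, some maneuver brings a point within the tolerance of each target. The starting vertices of these points can be prescribed.

**Proof:** Let $K$ be the closure of the set of locations reached by maneuvers from such initial configurations. Disjoint groups can occupy finitely many of these locations simultaneously. Pulls show that $K$ is convex. They also bring an unused point, of any type and from any vertex, arbitrarily close to any element of $K$. The set $K$ contains the initial simplex, so it has interior points.

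Let $s\in\partial K$ have a unique outer unit normal $\ell$, and suppose $\ell\notin\Lambda$. By continuity, some type and some $x$ satisfy $\ell\cdot x<0<\ell\cdot\Phi(x)$. Since the normal is unique, $s+x/\gamma\in K$ for large $\gamma$.

The kick starting at $(s,s+x/\gamma)$ has $\dot A(0)=\Phi(x)$, so $\ell\cdot A>\ell\cdot s$ after a short time. The same holds from all nearby starting pairs, and some of those can be reached with the required type. This contradicts the definition of $K$.

All such normals therefore lie in $\Lambda$. By Lemma 1, $K\supseteq s_a+\Lambda^\circ$ for every $a$. ∎

**Theorem 3.** Let Assumptions 1 and 6 hold, and let $p\in(0,1]$ and $d>0$ be arbitrary.

1. If $\Lambda^\circ\ne\{0\}$, then (S1) fails even when only undirected graphs are allowed.
2. If $\Lambda^\circ$ has interior points, there are a team, an initial state at rest, and $\mu,\epsilon,c>0$ with the following property. For any objectives and cutoff in (4), and any $y_i(0)\ge\epsilon^{-4}$, some sequence of complete undirected graphs, with weights at least $\mu$ and degrees at most $d$, gives
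$$\|r_i(k)\|\ge ck\quad\text{for all }i\text{ and all large }k,$$
and the positions do not approach one another. The same holds for the unforced system.

**Proof:** For part 1, apply Lemmas 10 and 9 to the target $s_0+tw$, where $0\ne w\in\Lambda^\circ$ and $t$ is arbitrarily large.

For part 2, take a nonzero $w\in\operatorname{int}\Lambda^\circ$ and affinely independent $s_0,\dots,s_m$. Choose $\delta>0$ so that $\mathbb B(w,\delta)\subseteq\Lambda^\circ$ and every element of $\Sigma=\prod_a\mathbb B(s_a,\delta)$ is affinely independent. Call the index of a point's starting vertex its *home*.

For $(s_0',\dots,s_m')\in\Sigma$ we have $s_a+w\in s_a'+\Lambda^\circ$. By Lemma 10, a maneuver brings one point of each home $a$ within $\delta/4$ of $s_a+w$. The same maneuver works on a compact neighborhood in $\Sigma$. Finitely many such neighborhoods cover $\Sigma$, so one finite supply of points suffices for all of them.

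Extend each maneuver by pulling all other points of home $a$ toward the selected one, until they are within $\delta/2$ of $s_a+w$. Apply Lemma 9, with tolerance $\delta/2$, to these finitely many maneuvers. This fixes a large $R$, the cluster size, and hence the team.

Let $a(i)$ be the home of agent $i$, and define the compact set of states
$$\mathcal K=\{(r,v):\ v_i\in V_{F_i}\text{ and }\|\xi_i-Rs_{a(i)}\|\le R\delta\text{ for all }i\}.$$
From a state in $\mathcal K$, let the agents come to rest and average those with a common home. In the sense of $\leadsto$, this produces clusters at $Rs_a'$ for some element of $\Sigma$. By transitivity, some nonempty finite graph sequence achieves
$$\|\xi_i-R(s_{a(i)}+w)\|<R\delta\quad\text{for all }i.\tag{13}$$

These inequalities are strict. They survive small changes of the initial state, of the weights, and of the inputs $\theta$. By compactness, finitely many graph sequences serve all of $\mathcal K$, with one tolerance for the weights and one tolerance $\epsilon$ for the inputs.

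In each sequence, replace $a_{ij}$ by $(1-\epsilon')a_{ij}+\epsilon'd/n$ for $i\ne j$, where $\epsilon'>0$ is small. The graphs become complete, their degrees remain at most $d$, and (13) still holds. By (5), $y_i(0)\ge\epsilon^{-4}$ ensures $\|\theta_i\|\le\epsilon$ at all times.

Thus, in a bounded number of steps, the state passes from $\mathcal K$ to its translate by $Rw$. The argument uses only the bound on $\theta$, so it can be repeated indefinitely. Since velocities are bounded, $w\cdot r_i(k)$ grows linearly. At the end of each repetition, agents of different homes are separated by a fixed positive distance, because the balls $\mathbb B(s_a,\delta)$ are disjoint, $\|\xi_i-r_i\|\le\bar\rho/p$, and $R$ is large. ∎

**Remark 1.** Under Assumption 6, Lemma 3 and Theorem 3 show that positive spanning of $\Lambda$ is the exact condition for (S1) to hold for some gains. This is true whether the allowed graphs are directed, balanced or undirected. The necessity of (C2) is proved here only when unbalanced graphs are allowed.

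## VII. Extension to the Case with Nonuniform Convex Position Constraints

Suppose now that agent $i$ must remain in a private set $H_i$. Following [3], replace (1) by
$$r_i^+=P_{H_i}(r_i+v_i),\qquad v_i^+\in F_i(q_i),\qquad r_i(0)\in H_i,\tag{14}$$
and use (3), (4) with $\chi\equiv\infty$.

**Assumption 7.** Each $H_i$ is compact and convex, $H=\bigcap_iH_i$ is nonempty, and each $f_i$ is convex and differentiable.

In this section, $X$ and $f^*$ refer to the minimization of $f$ over $H$.

**Theorem 4.** Let Assumption 1 hold.

1. Suppose $\mathcal F$ is radial and $d<p/4$. Under Assumptions 3, 5 and 7, every solution of (14), (3), (4) reaches consensus and satisfies $\operatorname{dist}(r_i,X)\to0$.
2. Suppose $\mathcal F$ is not radial. For all gains, some problem satisfying Assumptions 3, 5 and 7 has an equilibrium with unequal positions. The graph can be taken fixed and undirected, and $H$ can be taken to have interior points.

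**Proof:** For part 1, Assumption 4 holds with $C=1$, so $z_i=r_i+2v_i/p$. Drop the index $i$ and write
$$v^+=\sigma q,\qquad e=r+v-r^+,\qquad\gamma=2\sigma d_i,\qquad\lambda=p/2+\sigma\beta,$$
where $\sigma\in(0,1]$. Then $\gamma+\lambda<1$. Define $b$ by $(1-\gamma)b=r^+-\gamma r+2\sigma\beta v/p$. Direct substitution gives
$$z^++2\sigma\theta=(1-\gamma)b+2\sigma\sum_ja_{ij}r_j,\qquad
b+\frac e{1-\gamma}=r+\frac\lambda{1-\gamma}(z-r).$$

For $s\in H_i$ we have $e\cdot(r^+-s)\ge0$. Taking $s=r$ also gives $e\cdot v\ge0$. Since
$$(1-\gamma)(b-s)=(1-\gamma)(r^+-s)+\gamma(r^+-r)+2\sigma\beta v/p,$$
it follows that $e\cdot(b-s)\ge0$. So $b$ is at least as close as $b+e/(1-\gamma)$ to every point of $H$. Also, $\|r^+-s\|^2+\|e\|^2\le\|r+v-s\|^2$.

Let $\varphi$ be either $\operatorname{dist}(\cdot,H)^2$ or $\|\cdot-s\|^2$ with $s\in H$. Convexity now yields
$$\begin{aligned}\varphi(r^+)+\|e\|^2&\le(1-p/2)\varphi(r)+(p/2)\varphi(z),\\
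\varphi(z^++2\sigma\theta)&\le(1-\gamma-\lambda)\varphi(r)+\lambda\varphi(z)+2\sigma\sum_ja_{ij}\varphi(r_j).\end{aligned}\tag{15}$$

The solution is bounded and $\theta\to0$. Form $\Omega$ as in Lemma 4, so that its elements solve (14), (3) with $\theta=0$. Let $\varphi^*$ be the largest value of $\varphi=\operatorname{dist}(\cdot,H)^2$ at the points $r_i,z_i$ occurring in $\Omega$.

By (15), the value $\varphi^*$ propagates backward in time exactly as $s^*$ did in Lemma 4. Moreover, $\varphi(r_i^+)=\varphi^*$ forces $e_i=0$. Hence, in some element of $\Omega$ and at all sufficiently negative times, all points have value $\varphi^*$ and all projections are inactive. By Lemma 5(3), these points coincide. Their common location lies in every $H_i$, so $\varphi^*=0$.

It follows from (15) that the projections are inactive in every element of $\Omega$. Applying Lemma 5(3) again gives $\Delta\to0$ for the original solution. Also, $\operatorname{dist}(r_i,H)\to0$.

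Eventually $\sigma=1$ and, as in Theorem 2, $\theta_i=\alpha(\nabla f_i(r_1)+o(1))$. Put
$$E=\min_{s\in X}\sum_i\big(\|r_i-s\|^2+\|z_i-s\|^2\big)=2n\operatorname{dist}(r_1,X)^2+o(1).$$
Sum (15) over $i$ at the minimizing $s$, and use balance. This gives $E^+\le E-4\sum_i\theta_i\cdot(z_i^+-s)$, and therefore (11) with $c_1=4$. Because $\operatorname{dist}(r_1,H)\to0$, the bracket in (11) again exceeds a positive constant at late times with $E\ge\varepsilon$. Thus $E\to0$ as before.

For part 2, take $(x,u)\in\Gamma$ such that $x\ne0$ and $u$ is not a positive multiple of $x$. Put $g=(x-\beta u)/p$. Then $g\ne0$, and $u$ is not a positive multiple of $g$.

Place one agent of the corresponding type at $0$, with velocity $u$. Place $N>\|g\|/\rho$ agents at $g/d$, with velocity $-g/N$, and join each of them to the first agent with weight $d/N$. Give the first agent the constraint $u\cdot s\le0$, and give the others $g\cdot(s-g/d)\ge0$.

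These sets have common interior points far along $g/\|g\|-u/\|u\|$, or along $g$ if $u=0$. Intersect them with a large ball, and let the objectives vanish on that ball. The commands are then $x$ and $-g/N$, so all velocities can remain constant. Each velocity lies in the normal cone of its agent's set, so no position changes. ∎

**Remark 2.** Part 1 is the analogue of Theorem 2 in [3], here for all radial operators and without an interior point of $H$. The mechanism of part 2 is the mismatch between a scaled direction and a Euclidean projection, which is familiar from two-metric projection methods [13].

## VIII. Examples

The following examples are verified exactly and use no simulation.

**Example 1 (eight agents on a ring).** Let $m=2$ and $0^\circ<\phi<90^\circ$. Each agent clips both coordinates of its command to $[-1,1]$. Odd agents use the standard frame, and even agents use the frame rotated by $\phi$.

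Start them at rest at the vertices of a regular octagon whose edge from $j$ to $j+1$ has direction $\psi_j=\phi/2+45^\circ j$. Alternate the two perfect matchings of the ring, with weight $d$.

The directions $\psi_{j-1}$ and $\psi_j$ lie in the same open quadrant of the frame of agent $j$. That agent therefore sees its two neighbors in opposite quadrants. If the octagon is large enough, induction shows that its velocity alternates between two opposite corners of its square, and that it stays within $\sqrt2$ of its vertex. Since $\|\theta_i\|\le1$, the objectives have no effect. Thus any misalignment of the frames, however small, can prevent consensus of eight agents on undirected graphs.

**Example 2 (nearest admissible velocity).** Let $F=P_V$, where $V$ is compact and convex with $0$ in its interior. Let $\Pi$ be the projection onto $\{\ell\cdot x\le0\}$. Then $\ell$ is stable if and only if $\Pi(V)\subseteq V$. This is a classical invariance test (see [14]), and the argument is short.

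If $\Pi(V)\subseteq V$ and $\ell\cdot x\le0$, then $\Pi P_Vx$ is a point of $V$ at least as close to $x$ as $P_Vx$. So the two points coincide. Exchanging the two convex sets proves the converse. For $V=-V$, the test says that the orthogonal projection of $V$ onto $\ell^\perp$ equals $V\cap\ell^\perp$.

For the square $[-1,1]^2$ and a unit vector $e\perp\ell$, the test reads $\|e\|_1=1/\|e\|_\infty$. It holds exactly for the axes and the diagonals. The two squares of Example 1 therefore behave as follows.

| Angle $\phi\in[0^\circ,90^\circ)$ | Stable directions | Unforced behavior |
|---|---|---|
| $0^\circ$ | eight rays | safe for $d<p/4$ |
| $45^\circ$ | eight rays | (S1) holds for $d<p/4$, but consensus can fail |
| any other | only $0$ | escape to infinity is possible for all gains |

For an ellipsoid $\{x^TQx\le1\}$, the test holds exactly when $\ell$ is an eigenvector of $Q$. Moreover, $P_Vx=(I+tQ)^{-1}x$ for some $t\ge0$, so each principal coordinate is multiplied by a factor in $(0,1]$. Hence a family of centered ellipsoids is safe for some gains if and only if their matrices commute. If the matrices have no common eigenvector, Theorem 3(2) applies.

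**Example 3 (no common compass).** Let $F$ satisfy Assumption 1. Every finite family of copies $x\mapsto OF(O^Tx)$, with $O$ orthogonal, is safe for some gains if and only if $F$ is radial.

Sufficiency follows from Theorem 1. For necessity, let $u\in F(x)$ be a nonradial value. If $u=0$, then (C2) fails for the copies with $O=\pm I$. Otherwise, the unit vectors with $\ell\cdot x<0<\ell\cdot u$ form a nonempty open set. Finitely many orthogonal images of this set cover the sphere, and the corresponding family has $\Lambda=\{0\}$.

## IX. Conclusions

For the constant-gain controller (3), safety on all switching networks is decided by two conditions on the constraint operators, one on half-spaces and one on a lexicographic order. With a suitable gradient cutoff, safe operators also solve the optimization problem on balanced graphs. Direction preservation, adopted in [2], [3], becomes necessary once arbitrary orientations or arbitrary convex position constraints are allowed.

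The cutoff in Theorem 2 and the team size in Theorem 3 come from compactness arguments and are not estimated. Adaptive gains, and the exact condition for consensus without the excursion bound, are not covered.
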